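# Global identifiability of partial-mastery cognitive diagnostic models: a sharp lower bound and short tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial-mastery cognitive diagnostic models (PM-CDMs) describe each subject by $K$ continuous mastery scores with a Gaussian copula distribution. Wu, Martinková and Erosheva (2026) proposed a condition, involving $2K+1$ single-attribute ("pure") items for $K\ge2$, under which almost every parameter point is determined up to finitely many alternatives. They left global identifiability open.

We show that the answer depends on the response function. Under their parameter constraints, the PM-GDINA model is globally identifiable if and only if every attribute has at least four pure items, so the minimum test length is exactly $4K$. For PM-DINA with positive slopes, suppose that the $Q$-matrix consists of two identity blocks and a block with distinct columns. Then global identifiability holds if and only if every attribute has four pure items or appears in a non-pure item. For additive models with positive slopes, we construct globally identifiable tests with fewer than $K+\sqrt{6K}+5$ items. We also show that the Jacobian rank used in the earlier proof cannot be attained. Our proofs use sign changes, a monotonicity property of trivariate normal probabilities, and moment identities.

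## 1 Introduction

Cognitive diagnostic models (CDMs) explain test responses through a list of skills, or attributes. A $Q$-matrix records which attributes each item requires. In the partial-mastery models of Shang, Erosheva and Xu (2021), a subject holds each attribute to a degree between zero and one. Such a score can be interpreted only if the response distribution determines where the mastery scale begins and ends.

For binary attributes, identifiability is well understood. Xu (2017) gave sufficient conditions based on two identity blocks in the $Q$-matrix, and Gu and Xu (2019) found the exact condition for the DINA model. For tests in which all items are pure, Gu (2022) showed that three items per attribute are necessary and sufficient for global identifiability. Two suffice when no attribute is independent of the others.

The closest work is that of Wu, Martinková and Erosheva (2026). For $K\ge2$, their theorem states that a PM-CDM is generically finite-to-one if each attribute has two pure items and one attribute has a third. This allows several equivalent parameter points, and it excludes an unspecified null set. They ask whether global identifiability can be proved and whether the structural condition can be weakened. We know of no published global result for these models.

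This paper gives a lower bound that limits the first improvement, together with constructions that avoid the bound in two submodels.

| Model | $Q$-matrices covered | Globally identifiable if and only if every attribute has | Test length attained |
|---|---|---|---|
| PM-GDINA, weakly monotone | all | four pure items | $4K$, the minimum |
| PM-DINA, positive slopes | two identity blocks and a block with distinct columns | four pure items or one non-pure item | $2K+\lceil\log_2(K+1)\rceil$, for $K\ge2$ |
| Additive, positive slopes | two identity blocks, or one block and (A1)–(A2) below | four items | below $K+\sqrt{6K}+5$ |

Item counts in conditions always mean "at least", unless stated otherwise. The last row achieves both improvements at once: for large $K$, about half as many items as in the earlier condition identify every parameter point. We also show that $2K+2$ pure items identify all three models whenever the graph of nonzero attribute correlations is connected.

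Section 2 specifies the models. Section 3 collects tools, describes the basic obstruction, and explains why we do not rely on the earlier theorem. Section 4 states and proves the main results. Section 5 constructs short tests and examines two published $Q$-matrices, and Section 6 discusses what remains open.

## 2 Model Formulation

### 2.1 Mastery Scores

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The mastery scores are
$$d_k=\Phi(z_k),\qquad \mathbf z\sim N(\boldsymbol\mu,\Sigma),$$
where $\boldsymbol\mu\in\mathbb R^K$ and $\Sigma=(\sigma_{kl})$ is positive definite. Given $\mathbf d$, the binary responses $y_1,\dots,y_J$ are independent, with success probabilities $\theta_j(\mathbf d)$.

The $J\times K$ binary matrix $Q$ is known and has nonzero rows $\mathbf q_j$. Item $j$ requires the attributes in $A_j=\{k:q_{jk}=1\}$, and it is *pure* if $|A_j|=1$. Semicolons denote vertical stacking, as in $Q=(I_K;I_K;Q')$.

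### 2.2 Response Functions

A polynomial is *multilinear* if it has degree at most one in each variable. We consider three families.

* **PM-GDINA.** The function $\theta_j$ is multilinear in $(d_k)_{k\in A_j}$. Its values at $\boldsymbol\alpha\in\{0,1\}^K$ lie in $(0,1)$ and are nondecreasing in $\boldsymbol\alpha$. A pure item is strictly increasing in its attribute. These are the monotonicity constraints of Wu et al. (2026), and they allow a non-pure item to be constant in a required attribute.
* **PM-DINA.** Here $\theta_j=g_j+b_j\prod_{k\in A_j}d_k$, with $g_j,b_j>0$ and $g_j+b_j<1$.
* **Additive** (Cárdenas-Hurtado et al., 2025). Here $\theta_j=g_j+\sum_{k\in A_j}b_{jk}d_k$. We take all coefficients to be positive, with sum below one.

The last two families are submodels of the first. In all three, a pure item has the form $g_j+b_jd_k$ with $b_j>0$.

## 3 Preliminaries

### 3.1 Notions of Identifiability

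A parameter point is $\vartheta=(\theta_1,\dots,\theta_J,\boldsymbol\mu,\Sigma)$. Two points are *equivalent* if they give the same response distribution. By inclusion–exclusion, this means that
$$\mathbb E\prod_{j\in S}\theta_j(\mathbf d)=\mathbb E\prod_{j\in S}\tilde\theta_j(\tilde{\mathbf d})\qquad\text{for all }S\subseteq\{1,\dots,J\}.\tag{3.1}$$
A point is *identifiable* if no other point of the model is equivalent to it. The model is *globally identifiable* if every point is identifiable.

The *correlation graph* of a point joins attributes $k\ne l$ when $\sigma_{kl}\ne0$. Its components are mutually independent.

### 3.2 Normal Thresholds and a Crossing Lemma

If $\xi$ is an independent standard normal variable, then $d_k=P(\xi\le z_k\mid\mathbf z)$. We call the event $\{\xi\le z_k\}$ a *copy* of attribute $k$, and different copies use independent variables $\xi$. Thus $\mathbb E\prod_k d_k^{n_k}$ is the probability that $n_k$ copies of each attribute $k$ all occur.

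A copy of $k$ can be written as $\{W\le t_k\}$ with $W$ standard normal. The variables $W$ of distinct copies of $k$ and $l$ have correlation $r_{kl}$, also when $k=l$, where
$$t_k=\frac{\mu_k}{\sqrt{1+\sigma_{kk}}},\qquad r_{kl}=\frac{\sigma_{kl}}{\sqrt{(1+\sigma_{kk})(1+\sigma_{ll})}}.$$
Note that $r_{kl}^2\le r_{kk}r_{ll}<r_{kk}<1$.

For a nonsingular normal vector with standard margins, Plackett's (1954) identity states that
$$\frac{\partial}{\partial r_{12}}P(W_i\le t_i\text{ for all }i)=\varphi_2(t_1,t_2;r_{12})\,P(W_i\le t_i\text{ for }i\ge3\mid W_1=t_1,W_2=t_2),\tag{3.2}$$
where $\varphi_2$ is the bivariate density. In particular, the bivariate distribution function $\Phi_2$ is strictly increasing in the correlation.

We have $\mathbb Ed_k=\Phi(t_k)$ and $\mathbb Ed_kd_l=\Phi_2(t_k,t_l;r_{kl})$. Hence $\operatorname{Cov}(d_k,d_l)$ has the sign of $\sigma_{kl}$, and we obtain the following fact, which is Step 2 of Wu et al. (2026).

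**Fact 1.** The first and second moments of any subvector of $\mathbf d$ determine the law of the corresponding subvector of $\mathbf z$.

Let $U$ be standard normal, and let $\mathcal H$ be the family of functions
$$h(u)=g+b\,\Phi(\eta+\beta u),\qquad b,\beta>0.$$
The second part of the next lemma uses the classical crossing argument for moment inequalities (Karlin and Novikoff, 1963).

**Lemma 1.** *Let $h,\tilde h\in\mathcal H$ have different parameters $(g,b,\eta,\beta)$.*

1. *The difference $h-\tilde h$ has at most three zeros, and at most two if $g=\tilde g$.*
2. *The first four moments of $h(U)$ and $\tilde h(U)$ are not all equal. If $g=\tilde g$, the first three are not all equal.*

*Proof.* The function $\log h'-\log\tilde h'$ is a polynomial of degree at most two. If it vanishes identically, then $(b,\eta,\beta)$ agree and $h-\tilde h$ is a nonzero constant. Otherwise $h-\tilde h$ has at most two critical points, and Rolle's theorem gives at most three zeros. If $g=\tilde g$, the limit at $-\infty$ counts as one of them.

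Let $u_1,\dots,u_p$ be the points where $h-\tilde h$ changes sign. Choose a polynomial $P$ with $P'(x)=\prod_i(x-h(u_i))$. On each interval cut out by the $u_i$, the values $h(u)$ and $\tilde h(u)$ lie in the same interval cut out by the roots of $P'$. Therefore $P(h)-P(\tilde h)$ has one strict sign outside a finite set. Its expectation is nonzero, and $\deg P=p+1$. ∎

### 3.3 The Scale Problem for PM-CDMs

An affine change of a mastery score can be absorbed into the item parameters. Only the shape of the latent distribution can reveal such a change.

**Proposition 1.** *Let attribute $k$ be isolated in the correlation graph of $\vartheta$. Then $\vartheta$ lies on a curve of equivalent points in each of the following cases.*

1. *At most three response functions depend on $d_k$, and each of these is strictly increasing on $\{0,1\}^K$ in all its required attributes. In PM-DINA, these items are also assumed to be pure.*
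2. *The model is PM-DINA and at most two items require $k$.*

*Proof.* Write $d_k=h_0(U)$, where $h_0(u)=\Phi(\ell)$ and $\ell=\mu_k+\sqrt{\sigma_{kk}}\,u$. At $h_0$, the derivatives of $h\in\mathcal H$ in $(\eta,\beta,b)$ span
$$\varphi(\ell)\cdot\operatorname{span}\{1,\ell,M(\ell)\},\qquad M(\ell)=\frac{\Phi(\ell)}{\varphi(\ell)}=\int_0^\infty e^{\ell v-v^2/2}\,dv.$$
Since $M$ is strictly convex, this space contains a function with any prescribed set of at most two sign changes and no other zeros.

Suppose that the Jacobian of the first three moments of $h(U)$ in $(\eta,\beta,b)$ were singular. Then some nonzero polynomial $R$ of degree at most two would satisfy $\mathbb E[R(h_0(U))\dot h(U)]=0$ for every $\dot h$ in this space. Choosing $\dot h$ with the sign of $R(h_0)$ gives a contradiction. In the same way, the Jacobian of the first two moments in $(\eta,\beta)$ is nonsingular.

The implicit function theorem now gives two curves in $\mathcal H$ through $h_0$. The first is indexed by $g$ and preserves three moments. The second is indexed by $b$, has $g=0$, and preserves two moments. Use the first in case 1 and the second in case 2.

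Replace $z_k$ by $\eta+\beta U$, and substitute $g+bd_k$ for $d_k$ in every response function. Near $h_0$, this stays within the model. By independence and the bound on the degree in $d_k$, it preserves (3.1). The resulting points are distinct, because $(\eta,\beta)$ determines $(g,b)$ through the mean and variance of $h(U)$. ∎

**Remark 1.** Step 1 of Wu et al. (2026) considers three pure items for one attribute and two for another. It treats the reduced class probabilities as free and reports Jacobian rank 21, the number of parameters. Those probabilities are a linear reparameterization of the moments $\mathbb Ed_1^id_2^j$ with $i\le3$ and $j\le2$. Affine changes of $d_1$ and $d_2$, compensated in these moments, form a four-parameter family that preserves the response distribution. The rank is therefore at most 17, or 18 if the normalization constraint is dropped. Moreover, their evaluation point has $\Sigma=I_2$ and is not identifiable, by Proposition 1. This does not refute their theorems, which concern almost every copula parameter, but the given argument does not prove them. We do not use those theorems.

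## 4 Main Identifiability Results

### 4.1 Main Theorems

**Theorem 1.** *Consider the PM-GDINA model of Section 2.2.*

1. *The model is globally identifiable if and only if every attribute has at least four pure items. The shortest globally identifiable test therefore has exactly $4K$ items.*
2. *Suppose that every attribute has at least two pure items. A point is identifiable if each component of its correlation graph contains an attribute with at least four pure items.*

**Theorem 2.** *Consider the PM-DINA model with $Q=(I_K;I_K;Q')$, and the condition*

> *(D) every attribute has at least four pure items or is required by a non-pure item.*

1. *If the columns of $Q'$ are distinct, the model is globally identifiable if and only if (D) holds.*
2. *For arbitrary $Q'$, condition (D) is still necessary for global identifiability. Under (D), a point is identifiable provided that no component of its correlation graph consists of exactly two attributes with equal columns in $Q'$.*

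The columns of $Q'$ are automatically distinct when every attribute has three pure items. Part 1 thus classifies all the $Q$-matrices with three identity blocks considered by Wu et al. (2026).

**Theorem 3.** *Consider the additive model with positive coefficients and $Q=(I_K;Q^*)$. Assume the following for every attribute $k$.*

> *(A1) Two different items of $Q^*$ have $k$ as their only common attribute.*
>
> *(A2) For any set of at most two other attributes, some item of $Q^*$ requires $k$ and none of them.*

*Then the model is globally identifiable if and only if every attribute is required by at least four items. The same equivalence holds for every $Q=(I_K;I_K;Q')$.*

All the necessity statements follow from Proposition 1(1) with diagonal $\Sigma$. For Theorem 1, choose the non-pure items to be constant in the attribute that has at most three pure items.

For sufficiency, Step 1 puts two equivalent points on a common scale. Steps 2 and 3 locate the ends of that scale and prove Theorems 1 and 2. Section 4.5 removes the second identity block in the additive model.

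### 4.2 Step 1: A Common Scale

Fix equivalent points $\vartheta$ and $\tilde\vartheta$, and let the first $K$ rows of $Q$ be $I_K$. Put $X_k=g_k+b_kd_k$. Then $\theta_j(\mathbf d)=f_j(\mathbf X)$ for a multilinear polynomial $f_j$, and $f_k=x_k$ for $k\le K$.

For a polynomial $P$, let $L(P)=\mathbb EP(\mathbf X)$. Define $\tilde f_j$ and $\tilde L$ in the same way, and put $D=L-\tilde L$. Equation (3.1) becomes
$$L\Big(\prod_{j\in S}f_j\Big)=\tilde L\Big(\prod_{j\in S}\tilde f_j\Big).\tag{4.1}$$
For every multilinear $P$ and every $j>K$, it follows that
$$D(P)=0,\qquad L(f_jP)=\tilde L(\tilde f_jP).\tag{4.2}$$
Taking $P=f_j-\tilde f_j$ gives
$$L\big((f_j-\tilde f_j)^2\big)=-D\big(\tilde f_j(f_j-\tilde f_j)\big).\tag{4.3}$$
Since $\mathbf X$ has a density, $f_j=\tilde f_j$ whenever the right side vanishes.

Call attribute $k$ *calibrated* if $(g_k,b_k)=(\tilde g_k,\tilde b_k)$. Fact 1 gives the following criterion.

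**Fact 2.** If all attributes are calibrated, $f_j=\tilde f_j$ for all $j$, and $D$ vanishes on polynomials of degree at most two, then $\vartheta=\tilde\vartheta$.

**Lemma 2.** *Suppose that attribute $k$ has $m_k\ge2$ pure items, for each $k$. Suppose also that at least three response functions of $\vartheta$ depend on each isolated attribute. Then $f_j=\tilde f_j$ for all $j$, and $D(\prod_kx_k^{n_k})=0$ whenever $n_k\le m_k$ for all $k$.*

*Proof.* Let $j\ne k$ be a pure item for attribute $k$. There is a third item $i$ with $\operatorname{Cov}(y_k,y_i)\ne0$. If $k$ has a neighbor, take a pure item of that neighbor. If $k$ is isolated, take a third item depending on $d_k$; then $\mathbb E(y_i\mid d_k)$ is affine with positive slope.

The slopes of $f_j$ and $\tilde f_j$ both equal $\operatorname{Cov}(y_j,y_i)/\operatorname{Cov}(y_k,y_i)$, and the item means then determine the intercepts. So $f_j=\tilde f_j$ for all pure items. Products of affine functions of these items give the stated monomials, on which $D$ vanishes by (4.1). Equation (4.3) handles the remaining items. ∎

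The two points also have the same correlation graph, with the same edge signs, because $\sigma_{kl}$ has the sign of $\operatorname{Cov}(y_k,y_l)$.

### 4.3 Step 2: Calibration from Four Pure Items

We prove Theorem 1(2), which implies sufficiency in Theorem 1(1). Lemma 2 applies. If attribute $k$ has four pure items, then $X_k$ and $\tilde X_k$ have the same first four moments, and $k$ is calibrated by Lemma 1.

We proceed by induction on the graph distance $p\ge1$ from the set of such attributes. Relabel a shortest path as $0,1,\dots,p$, where attribute $0$ has four pure items. Attributes $0,\dots,p-1$ are calibrated, so $(z_0,\dots,z_{p-1})$ has the same law at both points by Fact 1.

Nonconsecutive attributes on the path are uncorrelated. Gram–Schmidt orthogonalization therefore gives independent centered normal variables $w_i$ with
$$z_0=\mu_0+w_0,\qquad z_i=\mu_i+\kappa_iw_{i-1}+w_i,\qquad\kappa_i\ne0.$$
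For $i<p$, this representation is the same at both points. Also,
$$\mathbb E(X_p\mid w_0,\dots,w_{p-1})=g_p+b_p\Phi(\eta+\beta w_{p-1}),$$
where $\beta\ne0$ has the same sign at both points. Let $H_{p-1}(w_{p-1})$ be the difference of the two conditional expectations.

Suppose that attribute $p$ is not calibrated. By Lemma 1, after reflection if necessary, $H_{p-1}$ is nonzero and has at most three sign changes. For $i=p-1,\dots,1$, define
$$H_{i-1}(w)=\mathbb E\big[\Phi(\mu_i+\kappa_iw+w_i)\,H_i(w_i)\big].$$
Up to a nonzero factor and an affine change of variable, $H_{i-1}'$ is the convolution of $\varphi$ with the product of $H_i$ and the density of $w_i$. Convolution with $\varphi$ is injective on integrable functions and does not increase the number of sign changes (Karlin, 1968). Since $H_{i-1}$ tends to zero at one end of the line, it has no more sign changes than its derivative. Hence $H_0$ is nonzero and has at most three sign changes.

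On the other hand, Lemma 2 and successive integration over $w_{p-1},\dots,w_1$ give
$$0=D\Big(x_0^\nu\,x_p\prod_{i=1}^{p-1}\frac{x_i-g_i}{b_i}\Big)=\mathbb E\big[X_0^\nu H_0(w_0)\big],\qquad\nu=0,1,2,3.$$
Because $X_0$ is strictly increasing in $w_0$, some nonzero polynomial of degree at most three in $X_0$ changes sign exactly as $H_0$ does. Its product with $H_0$ has positive expectation, a contradiction. All attributes are therefore calibrated, and Fact 2 completes the proof. ∎

### 4.4 Step 3: Calibration in the PM-DINA Model

Assume (D), so that Lemma 2 applies. There may now be no attribute with four pure items, and Step 2 then has no starting point.

#### 4.4.1 The Lower Ends of the Scales

In PM-DINA,
$$f_j=g_j+C_j\prod_{k\in A_j}(x_k-g_k),\qquad C_j>0.$$
If $j$ is non-pure and $k\in A_j$, the coefficient of $\prod_{l\in A_j\setminus\{k\}}x_l$ is $-C_jg_k$. So $f_j=\tilde f_j$ implies $g_k=\tilde g_k$. An attribute with four pure items is calibrated by Lemma 1. Thus $g_k=\tilde g_k$ for every attribute.

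It follows from (4.1) that $D(\prod_k(x_k-g_k)^{n_k})=0$ whenever $\mathbf n$ is the sum of the rows of a set of items. In particular, $b_k\Phi(t_k)=\tilde b_k\Phi(\tilde t_k)$. For such $\mathbf n$, the ratios
$$a(\mathbf n)=\mathbb E\prod_k\Big(\frac{d_k}{\mathbb Ed_k}\Big)^{n_k}\tag{4.4}$$
agree at the two points. This covers all $\mathbf n\in\{0,1,2\}^K$.

Put $\epsilon_k=\operatorname{sign}(\tilde t_k-t_k)$. Attribute $k$ is calibrated exactly when $\epsilon_k=0$.

#### 4.4.2 Moving Thresholds at Fixed Pair Ratios

Let $(W_1,W_2,W_3)$ be normal with standard margins and correlations $r_{ij}$. For the events $O_i=\{W_i\le t_i\}$, put
$$a_{ij}=\frac{P(O_i\cap O_j)}{P(O_i)P(O_j)},\qquad a_{123}=\frac{P(O_1\cap O_2\cap O_3)}{P(O_1)P(O_2)P(O_3)}.$$
We will move the thresholds while adjusting the correlations to keep every $a_{ij}$ fixed. By (3.2), each $r_{ij}\in(-1,1)$ is then unique and smooth in $(t_i,t_j)$ wherever it exists.

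**Lemma 3.** *When thresholds are lowered at fixed $a_{ij}$, the correlation $r_{ij}$ continues to exist, keeps its sign, and does not increase in absolute value.*

*Proof.* If $r_{ij}>0$, then $P(O_j\mid W_i=w)$ decreases in $w$. At fixed correlation, lowering $t_i$ therefore raises the pair ratio, and the same holds for $t_j$. At correlation zero the ratio is $1<a_{ij}$, so an intermediate correlation restores $a_{ij}$. For $r_{ij}<0$, reverse the inequalities. A zero correlation stays zero. ∎

**Lemma 4.** *Suppose that the correlation matrix is positive definite, and put*
$$\omega_2=r_{12}(r_{13}-r_{12}r_{23}),\qquad\omega_3=r_{13}(r_{12}-r_{13}r_{23}).$$
*If $\omega_2\omega_3\ge0$ and $\omega_2+\omega_3\ne0$, then the derivative of $a_{123}$ in $t_1$, at fixed pair ratios, has the sign of $-(\omega_2+\omega_3)$.*

*Proof.* At the point under consideration, define
$$\Lambda_2(w)=P(O_3\mid W_1=w,W_2=t_2),\qquad\Lambda_3(w)=P(O_2\mid W_1=w,W_3=t_3),$$
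and let $\lambda_j=\Lambda_j(t_1)$. Put
$$\psi=1_{O_2}1_{O_3}-\lambda_21_{O_2}-\lambda_31_{O_3}-\lambda_0,\qquad\gamma(w)=\mathbb E(\psi\mid W_1=w),$$
with $\lambda_0$ chosen so that $\gamma(t_1)=0$. Keep the three constants $\lambda_j$ fixed.

By (3.2), the derivatives of $\mathbb E(\psi1_{O_1})$ in $r_{12}$ and $r_{13}$ vanish. Its partial derivative in $t_1$ is $\varphi(t_1)\gamma(t_1)=0$. Also,
$$\frac{\mathbb E(\psi1_{O_1})}{\Phi(t_1)}=\Phi(t_2)\Phi(t_3)a_{123}-\lambda_2\Phi(t_2)a_{12}-\lambda_3\Phi(t_3)a_{13}-\lambda_0.$$
Differentiating at fixed pair ratios gives
$$\Phi(t_2)\Phi(t_3)\frac{\partial a_{123}}{\partial t_1}=-\frac{\varphi(t_1)}{\Phi(t_1)^2}\int_{-\infty}^{t_1}\gamma(w)\varphi(w)\,dw.\tag{4.5}$$

Let $\pi_j(w)>0$ be the density of $W_j$ at $t_j$ given $W_1=w$. The conditional means are $r_{1j}w$, and the conditional covariance does not depend on $w$. Hence
$$\gamma'(w)=-\sum_{j=2,3}r_{1j}\,\pi_j(w)\,\{\Lambda_j(w)-\Lambda_j(t_1)\}.$$
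The coefficient of $W_1$ in the regression of $W_3$ on $(W_1,W_2)$ has the sign of $r_{13}-r_{12}r_{23}$. The contribution of $j=2$ to $\gamma'(w)$ therefore has the sign of $\omega_2(w-t_1)$. Likewise, that of $j=3$ has the sign of $\omega_3(w-t_1)$. So $\gamma$ has the sign of $\omega_2+\omega_3$ away from $t_1$, and (4.5) proves the claim. ∎

#### 4.4.3 The Constraint Imposed by an Edge

**Lemma 5.** *If $k\ne l$ and $\sigma_{kl}\ne0$, then $\epsilon_l=-\operatorname{sign}(\sigma_{kl})\,\epsilon_k$.*

*Proof.* Take two copies of $k$ and one of $l$. Their pair and triple ratios agree at the two points by (4.4). Keep the pair ratios fixed, and vary the thresholds $(s,s,t)$. Write $r=r(s)>0$ for the correlation between the copies of $k$, and $c=c(s,t)$ for the other two correlations. By Lemma 3, these exist at every $(s,t)$ coordinatewise below $(t_k,t_l)$ or below $(\tilde t_k,\tilde t_l)$, and $c$ has the sign of $\sigma_{kl}$.

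Call $(s,t)$ *good* if $c^2\le r$. At a good point the correlation matrix is positive definite, since its determinant is $(1-r)(1+r-2c^2)>0$. Let $T(s,t)$ be the triple ratio there. The quantities in Lemma 4 are $rc(1-r)$ and $c(r-c^2)$ for a copy of $k$. For the copy of $l$, both equal $c^2(1-r)$. At good points, therefore,
$$\operatorname{sign}\frac{\partial T}{\partial s}=-\operatorname{sign}c,\qquad\frac{\partial T}{\partial t}<0.\tag{4.6}$$

Both parameter points have $c^2<r$, and lowering $t$ preserves this. Put $t_*=\min(t_l,\tilde t_l)$. We claim that
$$\operatorname{sign}\{T(\tilde t_k,t_*)-T(t_k,t_*)\}=-\epsilon_k\operatorname{sign}c.\tag{4.7}$$
If the horizontal segment between these two points is good throughout, this follows from (4.6). Otherwise, let $s_1<s_2$ be the infimum and supremum of the values on it that are not good. Then $c^2=r$ at $s_1$ and $s_2$, and (4.6) applies outside $(s_1,s_2)$. It remains to compare $T$ at $s_1$ and $s_2$.

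When $c^2=r$, we may take $W_3=-\operatorname{sign}(c)\,U$ and $W_i=-\sqrt r\,U+\sqrt{1-r}\,\xi_i$ for $i=1,2$. At both values of $s$, the event $O_3$ is then the same half-line for $U$. It is an upper half-line if $c>0$ and a lower one if $c<0$. For $i=1,2$, put
$$h_i(u)=\frac1{\Phi(s_i)}\,\Phi\Big(\frac{s_i+\sqrt{r(s_i)}\,u}{\sqrt{1-r(s_i)}}\Big).$$
Then
$$\mathbb Eh_i=1,\qquad\mathbb Eh_i^2=a_{12},\qquad\mathbb E(h_i\mid O_3)=a_{13},\qquad\mathbb E(h_i^2\mid O_3)=T(s_i,t_*).$$

Thus $h_1-h_2$ has mean zero on $O_3$ and on its complement. It has at most two zeros by Lemma 1, so it changes sign exactly once in each half-line. Since $s_1<s_2$, it is positive near $+\infty$. Let $u_*$ be the crossing in the upper half-line $I$. Then
$$\mathbb E\big[(h_1^2-h_2^2)1_I\big]=\mathbb E\big[(h_1-h_2)\{h_1+h_2-2h_1(u_*)\}1_I\big]>0.$$
On the lower half-line the corresponding expectation is negative, because $\mathbb Eh_1^2=\mathbb Eh_2^2$. So $T(s_2,t_*)-T(s_1,t_*)$ has the sign of $-c$, which proves (4.7).

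Finally, $T(\tilde t_k,\tilde t_l)-T(t_k,t_l)=0$ is the sum of the horizontal change (4.7) and a vertical change of sign $-\epsilon_l$. The lemma follows. ∎

#### 4.4.4 Proof of Theorem 2

Fix a component $C$ of the correlation graph. By Lemma 5, the signs $\epsilon_k$ on $C$ are either all zero or all nonzero.

*Components with at least three attributes.* Suppose that the signs are nonzero. Choose three attributes that span a connected subgraph, label them $1,2,3$, and take one copy of each. Lemma 5 gives $\epsilon_i\epsilon_jr_{ij}=-|r_{ij}|$ for $i\ne j$, at both parameter points.

Move $(t_1,t_2,t_3)$ to $(\tilde t_1,\tilde t_2,\tilde t_3)$ at fixed pair ratios, one coordinate at a time, making all decreases first. Every point of this path lies below one of its endpoints, so Lemma 3 applies.

After conjugation by $\operatorname{diag}(\epsilon_i)$, the correlation matrix on the path is $I-N$. Here $0\le N\le N_0$ entrywise, and $I-N_0$ is the corresponding matrix at an endpoint. It is positive definite, since for $\mathbf v\ne\mathbf0$,
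$$\mathbf v^T(I-N)\mathbf v\ge|\mathbf v|^T(I-N_0)|\mathbf v|>0.$$

When $t_1$ moves, the quantities in Lemma 4 satisfy
$$\epsilon_2\epsilon_3\,\omega_j=|r_{12}r_{13}|+r_{1j}^2|r_{23}|\ge0,\qquad j=2,3.$$
They are not both zero, because at least two correlations are nonzero. Since $t_1$ moves in direction $\epsilon_1$, the resulting change in $a_{123}$ has sign $-\epsilon_1\epsilon_2\epsilon_3$. By symmetry, the other two changes have the same sign. But $a_{123}$ agrees at the endpoints by (4.4), a contradiction.

*Components with one or two attributes.* Some item $j$ of $Q'$ requires exactly one attribute $k$ of $C$. For $|C|=1$ this follows from (D), and for $|C|=2$ it follows because the two columns differ. Let $\mathbf e_k$ be the $k$th unit vector. Independence between components gives
$$a(3\mathbf e_k)=a(\mathbf q_j+2\mathbf e_k)/a(\mathbf q_j).$$
Hence $d_k/\Phi(t_k)$ and $\tilde d_k/\Phi(\tilde t_k)$ have the same first three moments. Lemma 1 with $g=\tilde g=0$ yields $\epsilon_k=0$.

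Every attribute is calibrated, and Fact 2 completes the proof. ∎

### 4.5 Removing the Second Identity Block in Additive Models

We now prove sufficiency in Theorem 3. If $Q=(I_K;I_K;Q')$ and each attribute has four items, then (A1) and (A2) hold for $Q^*=(I_K;Q')$. It is therefore enough to treat the first statement. All the polynomials $f_j$ are now affine.

*Second moments.* For different items $i,j>K$, apply (4.2), then (4.1), then (4.2) again:
$$L(f_i\tilde f_j)=\tilde L(\tilde f_i\tilde f_j)=L(f_if_j)=\tilde L(f_i\tilde f_j).$$
Thus $D(f_i\tilde f_j)=0$. By (A1), choose $i,j$ with $A_i\cap A_j=\{k\}$. Then $f_i\tilde f_j$ is a positive multiple of $x_k^2$ plus a multilinear polynomial, so $D(x_k^2)=0$. Hence $D$ vanishes in degree at most two, and (4.3) gives $f_j=\tilde f_j$ for all $j$.

*Moments up to order four.* For a set $S$ of attributes, let $x^S=\prod_{k\in S}x_k$. Let $f_j^S$ be the part of $f_j$ that is linear in the variables of $S$. Define the *excess* of a monomial as its degree minus the number of variables occurring in it.

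We show by induction on the excess $e$ that $D$ vanishes on all monomials of degree at most four. The case $e=0$ is (4.2). Let $e\ge1$ and $|S|+e\le4$. For any set $B$ of $e$ items of $Q^*$, equation (4.1) gives $D(x^S\prod_{j\in B}f_j)=0$. A term in this product has excess below $e$ unless each factor $f_j$ contributes a variable of $S$. By induction,
$$D\Big(x^S\prod_{j\in B}f_j^S\Big)=0.\tag{4.8}$$
By (A2), each $k\in S$ has an item $j_k$ for which $f_{j_k}^S$ is a positive multiple of $x_k$. Three cases cover all monomials with support $S$ and excess $e$.

* If $e=1$, the choice $B=\{j_k\}$ gives $D(x^Sx_k)=0$.
* If $S=\{k\}$, choose $e\le3$ items of $Q^*$ that require $k$. Then (4.8) gives $D(x_k^{e+1})=0$.
* If $S=\{k,l\}$ and $e=2$, the choice $B=\{j_k,j_l\}$ gives $D(x_k^2x_l^2)=0$. Taking $j_k$ and another item of $Q^*$ requiring $k$ then gives $D(x_k^3x_l)=0$. The monomial $x_kx_l^3$ is symmetric.

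In particular, $X_k$ and $\tilde X_k$ have the same first four moments. Lemma 1 calibrates every attribute, and Fact 2 completes the proof. ∎

## 5 Applications

### 5.1 Constructing Short Tests

**Corollary 1.** *The following statements hold for the models of Section 2.2.*

1. *In all three models, a test of $2K+2$ pure items identifies every point whose correlation graph is connected.*
2. *For $K\ge2$, there is a globally identifiable PM-DINA test with $2K+\lceil\log_2(K+1)\rceil$ items.*
3. *There is a globally identifiable additive test with $J<K+\sqrt{6K}+5$, in which $Q$ contains $I_K$ and each attribute is required by exactly four items. Every globally identifiable additive test with these last two properties has $J>K+\sqrt{2K}$.*

*Proof.* For part 1, give one attribute four pure items and every other attribute two, and apply Theorem 1(2).

For part 2, let the columns of $Q'$ be distinct nonzero binary vectors of length $\lceil\log_2(K+1)\rceil$, one of which is all ones. Every attribute then appears in a non-pure item, and Theorem 2 applies.

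For part 3, recall that if $v\equiv1$ or $3\pmod6$, a $v$-element set has a family of $v(v-1)/6$ triples containing each pair exactly once (Kirkman, 1847). The least such $v$ with $v(v-1)\ge6K$ satisfies $v<\sqrt{6K}+5$. Use $K$ of the triples as the columns of $Q^*$, and delete any zero rows. Two attributes share at most one item, so (A1) and (A2) hold and Theorem 3 applies.

The lower bound is a parameter count in the manner of Ledermann (1937). Restrict to $\boldsymbol\mu=\mathbf0$ and diagonal $\Sigma$, which leaves an open set of dimension $J+5K$. By (3.1), the response distribution is determined by the joint cumulants of distinct variables $\theta_j(\mathbf d)$. By independence, a cumulant of order at least two vanishes unless its items share an attribute. Third cumulants vanish because each $d_k$ is symmetric.

There remain $J$ means, at most $3K+\binom{J-K}2$ covariances, and at most $K$ fourth cumulants. By invariance of domain, injectivity requires $\binom{J-K}2\ge K$. Hence $J-K>\sqrt{2K}$. ∎

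**Example 1.** Let $K=7$. Use one pure item per attribute, together with the seven items requiring
$$\{1,2,4\},\ \{2,3,5\},\ \{3,4,6\},\ \{4,5,7\},\ \{5,6,1\},\ \{6,7,2\},\ \{7,1,3\}.$$
These 14 items identify the additive model at every point. The condition of Wu et al. (2026) needs 15 pure items, and global identifiability of PM-GDINA needs 28.

### 5.2 Two Published $Q$-Matrices

We use the matrices tabulated by Wu et al. (2026).

The grammar section of the Examination for the Certificate of Proficiency in English has five pure items for morphosyntactic form, ten for lexical form, and exactly four for cohesive form (items 2, 8, 23 and 24). All three models are globally identifiable by Theorem 1.

Deleting any one of the four pure cohesive items leaves three identity blocks but destroys global identifiability of PM-GDINA. The other two models remain globally identifiable by Theorems 2 and 3, since items 1 and 17 also require cohesive form.

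In the fraction subtraction test, the sixth attribute is required only by items 1 and 18. By Proposition 1, none of the three models is globally identifiable.

## 6 Discussion

For the general model, the condition of Wu et al. (2026) cannot yield global identifiability: their $2K+1$ pure items must be increased to $4K$. The two submodels need fewer items because their non-pure items carry information about the mastery scale. A conjunctive item fixes its lower end, and additive items supply the moments that further pure items would have supplied.

The $4K$ bound uses the fact that a non-pure item may be constant in a required attribute. If strict monotonicity is imposed, the equivalent points in that argument become boundary points. They still rule out uniformly consistent estimation, since for every sample size they can be approximated by admissible points with arbitrarily close sampling distributions. The exact condition for global identifiability of strictly monotone PM-GDINA remains open.

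We also leave open whether distinct columns are needed in Theorem 2(1). The first unresolved case has two attributes, two pure items for each, and one item requiring both. For PM-DINA and additive models, we have not determined the minimum test length over all $Q$-matrices.

Finally, our sufficiency proofs use the normal law of $\mathbf z$ in an essential way. Remark 1 shows that the scale is lost when the latent moments are left free, and Cui and Xu (2026) prove a related failure for item response models with unrestricted latent distributions. The scores identified here should therefore be interpreted relative to the assumed latent distribution.
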